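\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}{\mathrm{VCdim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nb}{n_{\mathrm{bits}}}
\newcommand{\nv}{n_{\mathrm{VC}}}

\title{The Price of Length in Chain-of-Thought Learning:\\ More Data or a Larger Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a model must be to learn a next-token generator, taken from a class $\Fc$ of VC dimension $d$, from chain-of-thought (CoT) demonstrations of length $T$. Recent work shows that $O(d/\eps)$ demonstrations suffice for every $T$, using learners whose output is larger than a member of $\Fc$. We prove that this growth is unavoidable, and we find the exchange rate between data and size. If the learned model may use $\rho$ times as many bits as a member of $\Fc$, the optimal worst-case sample complexity is
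\[
\Theta\Big(\frac1\eps\Big(d+\frac{d\log T}{\rho}+\log\frac1\delta\Big)\Big),
\]
for all $\rho$ from $3$ to nearly exponential in $d$. The lower bound holds for every architecture and every training procedure, even if only the final answer is graded. The same law holds, up to factors polylogarithmic in $\rho$, when size is measured by VC dimension. In particular, a sample complexity independent of $T$ can require models of VC dimension $2^{\Omega(d)}$.
\end{abstract}

\section{Introduction}

A language model reasons by writing out intermediate steps one token at a time, and it acquires this skill in large part from worked examples. As these chains-of-thought get longer, one expects to pay somewhere, either in the number of examples or in the size of the model. A recent line of work gives a striking answer for the first resource: the number of examples need not grow at all. This paper determines what that costs in the second.

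\paragraph{The Learning Model.}
We use the framework of Joshi et al.~\cite{joshi}, with tokens $\Sigma=\{0,1\}$. A \emph{generator} is a map $f\colon\Sigma^\star\to\Sigma$. Started on a prompt $x$, it repeatedly appends its own output to the context, and the first $T$ tokens it writes form its chain-of-thought $f^{(1:T)}(x)$. The last of them is the final answer. A learner knows a class $\Fc$ of generators. It receives $n$ independent demonstrations $(x,y)\sim P$, where $y=f_\star^{(1:T)}(x)$ for an unknown \emph{teacher} $f_\star\in\Fc$. It returns a \emph{student} $g$, which should reproduce the teacher's chain on a new prompt.

The student need not belong to $\Fc$. It belongs to some class $\Hc$ chosen before the data are seen, which we think of as its architecture. We are interested in the ratio $\rho$ between the sizes of $\Hc$ and $\Fc$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
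\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Reference}&\textbf{Demonstrations}&\textbf{Size Ratio}&\textbf{Learner}\\
\midrule
\cite{joshi}&$O(d\log T\log(1/\eps)/\eps)$&$1$&consistent generator\\
\cite{li}&$O(d/\eps)$&not controlled&one-inclusion\\
\cite{alm}&$O(d/\eps)$&$O(\log T)$&bagging\\
\cite{alm}&$O(d/\eps)$, plus unlabeled prompts&$1$&bagging and distillation\\
\cite{li}&$\Omega(d\log T/\eps)$&$1$&a particular consistent rule\\
\midrule
\textbf{Theorem~\ref{thm:bits}}&$\Theta\big(d(1+\rho^{-1}\log T)/\eps\big)$&$\rho$&best of all learners\\
\bottomrule
\end{tabular}
\caption{Data and model size for classes of VC dimension $d$, at constant confidence. The size ratio is $\log|\Hc|/\log|\Fc|$.}
\label{tab}
\end{table}

\paragraph{Prior Work.}
Table~\ref{tab} collects the relevant bounds, and Section~\ref{sec:related} discusses other related work. Joshi et al.~\cite{joshi} showed that any member of $\Fc$ that fits the data generalizes after about $d\log T$ demonstrations, where $d=\vc(\Fc)$. Hanneke, Mehalel, and Moran~\cite{hmm} gave the first bound free of $T$ for all VC classes, and Li~\cite{li} obtained the optimal rate $O((d+\log(1/\delta))/\eps)$. Altabaa, Lafferty, and Montasser~\cite{alm} then attained this rate with a majority vote of $O(\log(T/\delta))$ bagged generators. They point out that such an ensemble is expensive to store, and they distill it into one generator with the help of $n\log(nT)$ unlabeled prompts. In both of their algorithms, a factor of $\log T$ leaves the labeled sample and reappears elsewhere.

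It was not known whether this has to happen. Li's $\log T$ lower bound concerns a particular rule with outputs in $\Fc$. It leaves open that another training procedure, or another architecture of about the same size, makes length entirely free. For $T=1$, a vote of just three members of $\Fc$ is already optimal \cite{rz}. We therefore ask:
\begin{center}
\emph{Can a student of about the teacher's size learn long chains from as few demonstrations\\ as short ones? If not, how do data and size trade off?}
\end{center}

\section{Our Contributions}

We answer the first question negatively, and the second up to constant factors. Let $\nb$ be the least $n$ such that every finite class $\Fc$ with $\vc(\Fc)\le d$ can be $(\eps,\delta)$-learned from $n$ demonstrations of length $T$, using some student class with
\[
\log|\Hc|\le\rho\log|\Fc|.
\]
Thus a student has $\rho$ times as many bits as a teacher, and nothing else is assumed about it. Throughout, $c>0$ is a sufficiently small universal constant, $d$ exceeds a sufficiently large universal constant, $T\ge2$, and $\eps,\delta\in(0,1/100]$.

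\begin{theorem}[Data versus size]\label{thm:bits}
For $3\le\rho\le2^{cd/\log d}$,
\[
\nb=\Theta\Big(\frac1\eps\Big(d+\frac{d\log T}{\rho}+\log\frac1\delta\Big)\Big).
\]
The lower bound also holds for $1\le\rho<3$. It remains true if $\Hc$ consists of arbitrary maps from prompts to answers and only the final answer is graded.
\end{theorem}

Until the optimal rate is reached, the product of the sample size and the size ratio is thus of order $d\log T/\eps$. The lower bound comes from a stronger statement, which places no limit on the student and measures what it retains from its training set $S$.

\begin{theorem}[Memorization]\label{thm:mem}
Let $1\le\rho\le\min\{c\log T,\,2^{cd/\log d}\}$. There are a class $\Fc$ with $\vc(\Fc)\le d$ and $1\le\log|\Fc|=O(d\log^2T)$, and a random teacher $f_\star\in\Fc$ together with a distribution $P$ that it realizes, for which the following holds. If a learner $(\eps,\delta)$-learns the final answers of $\Fc$ from $n\le cd\log T/(\rho\eps)$ demonstrations, then its output $\widehat g$ on $S\sim P^n$ satisfies
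\[
I(\widehat g\,;S\mid f_\star)\ge2\rho\log|\Fc|.
\]
\end{theorem}

\begin{remark}[Consequences]
Let $\delta$ be constant and $\log T\le2^{cd/\log d}$.
\begin{itemize}
\item \emph{Bagging has optimal size.} In the worst case, the rate $O(d/\eps)$ requires $\rho=\Omega(\log T)$. No model of any kind improves on the size of the ensemble in \cite{alm} by more than a constant factor.
\item \emph{Distillation needs its extra prompts.} A demonstration is at least as useful as an unlabeled prompt, so our lower bounds apply to the total number of prompts. A student of the teacher's size needs $\Omega(d\log T/\eps)$ of them, and the $\log T$ factor in \cite[Proposition~1]{alm} cannot be removed.
\end{itemize}
\end{remark}

Counting bits says nothing about infinite classes, and a class with many members can still be statistically simple. We therefore also measure size by capacity. Let $\nv$ be the least $n$ such that every class with $\vc(\Fc)\le d$ can be $(\eps,\delta)$-learned from $n$ demonstrations of length $T$, using some student class with $\vc(\Hc)\le\rho d$.

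\begin{theorem}[Data versus capacity]\label{thm:vc}
For $1\le\rho\le2^{cd}$,
\[
\nv=\Omega\Big(\frac1\eps\Big(d+\frac{d\log T}{\rho\log^3(2\rho)}+\log\frac1\delta\Big)\Big).
\]
For $\rho\ge1/c$, we have $\nv=O\big((d+d\rho^{-1}\log\rho\,\log T+\log(1/\delta))/\eps\big)$.
\end{theorem}

\begin{corollary}\label{cor:exp}
There is a single class $\Fc$ with $\vc(\Fc)\le d$ on which every learner whose student class has VC dimension at most $2^{cd/2}$ needs $\Omega_d(\log T/\eps)$ demonstrations as $T\to\infty$.
\end{corollary}

The exponential is the right order. At constant confidence, a vote of $O(2^d)$ generators attains the optimal rate for all $T$ \cite[Remark~2]{alm}, and such votes have VC dimension $2^{O(d)}$. This also explains why $\rho$ must be bounded in the theorems.

\begin{remark}[Scope]
The student is arbitrary, but the teacher class is a worst case built for the proof. Some classes pay no price, linear thresholds among them \cite{hmm}. Theorem~\ref{thm:vc} leaves a gap of $\log^4\rho$, and its prompts are extremely long. The prompts in Theorem~\ref{thm:mem} have length $O(d\log^3T)$. We do not optimize constants.
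\end{remark}

\section{Overview of Proof Ideas}

It is not enough to show that members of $\Fc$, or small votes of them, make mistakes. Our student reads the whole prompt and may compute anything from it. The analysis has three parts.

\paragraph{The Teacher Knows What Will Be Asked.}
Take $K$ topics with $L$ variants each, and give every variant an answer of about $\log T$ bits. The distribution $P$ asks about one variant per topic, so the teacher needs only $K$ answers. Order all $KL$ variants, and let each prompt quote the answers to all earlier ones, as in the augmented indexing problem \cite{mnsw}. A few demonstrations then reveal nearly the whole table of answers. But until the learner has seen a constant fraction of the topics, it cannot tell which entries to discard. It needs $\Omega(K)$ demonstrations or $\Omega(KL\log T)$ bits.

\paragraph{Fingerprints Keep the VC Dimension Small.}
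The difficulty is to realize this with VC dimension $d\ll K$. Our teacher spends its chain enumerating candidate answers, and accepts one only if the quoted answers also pass a check. Exact checks would give VC dimension $1$, but the teacher would be as large as the student. Instead it keeps a fingerprint of about $\lambda\approx(\log T)/\rho$ bits for each answer it does not store. Shattering $d$ contexts then requires about $d$ hash collisions, which have probability $2^{-\lambda d}$. There are $L^K$ ways to choose the variants, and this suggests $K\log L\approx\lambda d$. Fingerprints of several lengths remove the factor $\log L$, giving $K=\lambda d$.

\paragraph{From Bits to Capacity.}
In that example, storing the table costs almost no VC dimension, so Theorem~\ref{thm:vc} needs another construction. There a teacher answers a question by comparing one of $M$ hidden numbers with a few thresholds. Ramsey's theorem lets us assume that the student depends only on the relative order of numbers. Each hidden number that influences it then adds one to its VC dimension. A student of small capacity therefore consults fewer than $s$ of them, and a chain of $M^{O(s)}$ random questions contains one on which all of those are uninformative.

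\section{Technical Definitions}

\paragraph{Risks and Learners.}
Logarithms are to base $2$, and $[r]=\{1,\dots,r\}$. A generator $g$ \emph{errs at step $t$} of $(x,y)$ if $g(x\circ y_{1:t-1})\ne y_t$. Its CoT risk $\err_P(g)=\Pr_P[g^{(1:T)}(x)\ne y]$ is the probability that it errs at some step. The final-answer risk of a map $g$ from prompts to answers is $\Pr_P[g(x)\ne y_T]$. Every generator induces such a map, whose final-answer risk is at most the generator's CoT risk. A possibly randomized learner \emph{$(\eps,\delta)$-learns} $\Fc$ if, for every $P$ realized by a member of $\Fc$, its output has risk at most $\eps$ with probability at least $1-\delta$. We mean the CoT risk unless final answers are mentioned. The student class may depend on $\Fc,T,\eps,\delta$, and $n$.

\paragraph{Conventions for the Constructions.}
Prompts are written in a prefix-free code, so a string splits in at most one way into a prompt and a continuation. Generators output $0$ wherever we do not define them. One prompt $x_0$ is left unused, and $P_0$ is the point mass on $(x_0,0^T)$.

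\paragraph{Standard Facts.}
If $\vc(\Fc)=d$, the Sauer--Shelah lemma shows that majority votes of $N\ge2$ members of $\Fc$ have VC dimension $O(dN\log N)$ \cite{behw}. The same count shows that the events ``$f$ errs on at least one of $\Delta$ given labeled contexts'' have VC dimension $O(d\log(2\Delta))$. The dual class of $\Fc$ has VC dimension less than $2^{d+1}$ \cite{assouad}. Finally, the \emph{classical lower bound} $\Omega((d+\log(1/\delta))/\eps)$ \cite{ehkv} holds for every $T$ and both risks. To see this, take generators that repeat an arbitrary label on each of $d$ prompts.

\section{Proof of Theorems~\ref{thm:bits} and~\ref{thm:mem}}

\subsection{Unseen Variants}

Both lower bounds start from the same observation: a learner with few samples must prepare for every variant. Let $P_{h,v}$ be a distribution over examples for each topic $h\in[K]$ and variant $v\in[L]$. For a \emph{profile} $\theta\in[L]^K$, let
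\[
P_\theta=(1-100\eps)P_0+\frac{100\eps}{K}\sum_{h=1}^KP_{h,\theta_h}.
\]
Write $\err_{h,v}$ for the risk under $P_{h,v}$. The next lemma holds for either risk.

\begin{lemma}\label{lem:unseen}
Let $n\le K/(10^4\eps)$. Suppose that, under every $P_\theta$, a learner with $n$ samples has risk at most $\eps$ with probability at least $0.99$. If $\theta$ is uniform and $S\sim P_\theta^n$, its output satisfies
\[
\E\Big[\frac1{KL}\sum_{h,v}\err_{h,v}(\widehat g)\Big]\le0.03.
\]
\end{lemma}

\begin{proof}
When the learner succeeds, $\frac1K\sum_h\err_{h,\theta_h}(\widehat g)\le0.01$. The expectation of this average is therefore at most $0.02$. Generate each example by first drawing its mixture component. Topic $h$ is drawn at least once with probability at most $100\eps n/K\le0.01$. Given that it is never drawn, $\theta_h$ is uniform and independent of $\widehat g$. Hence
\[
\E\Big[\frac1L\sum_v\err_{h,v}(\widehat g)\Big]\le0.01+\E\big[\err_{h,\theta_h}(\widehat g)\big].
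\]
Averaging over $h$ proves the claim.
\end{proof}

\subsection{A Class That Stores Fingerprints}

Let $\rho$ be as in Theorem~\ref{thm:mem}, and let $J$ be the least integer with $2^{2^J}\ge8\rho$. Set
\[
\tau=\lfloor\log(T-1)\rfloor,\qquad
\lambda=\Big\lfloor\frac{\tau}{4000\rho}\Big\rfloor\ge1,\qquad
K=\lambda d,\qquad L=2^{2^J},\qquad Q=KL.
\]
Note that $8\rho\le L\le64\rho^2$. Variants are strings of $2^J$ bits. Pairs $(h,v)$ are called \emph{items} and are numbered $q=1,\dots,Q$. A profile $\theta$ \emph{owns} the items $(h,\theta_h)$. Answers lie in $\mathcal Z=\{0,1\}^\tau$, which we identify with $\{0,\dots,2^\tau-1\}$.

\paragraph{Fingerprints.}
Arrange the profiles as the leaves of a tree of depth $J$. A node of depth $a\ge1$ specifies the first $2^a$ bits of each $\theta_h$, and the root specifies nothing. A node $u$ \emph{settles} item $(h,v)$ if the $h$-th string of $u$ is not a prefix of $v$, but the $h$-th string of its parent is. On the path to $\theta$, an item owned by $\theta$ is never settled, and every other item is settled exactly once.

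For each node $u$ of depth $a$ and each item $q$ that it settles, fix a function
\[
\phi_{u,q}\colon\mathcal Z\to\{0,1\}^{\lambda_a},\qquad\lambda_a=30\cdot4^a\lambda.
\]
These functions are chosen in Lemma~\ref{lem:hash}. Let $\pi_{\theta,q}$ be the identity on $\mathcal Z$ if $\theta$ owns $q$. Otherwise let $\pi_{\theta,q}=\phi_{u,q}$, where $u$ settles $q$ on the path to $\theta$.

\paragraph{Generators.}
A generator $f_{\theta,\sigma}$ is specified by a profile $\theta$ and, for each item $q$, a value $\sigma_q$ in the codomain of $\pi_{\theta,q}$. It \emph{accepts} a sequence $(z_1,\dots,z_q)\in\mathcal Z^q$ if $\pi_{\theta,p}(z_p)=\sigma_p$ for all $p\le q$. A prompt has the form $x=(z_1,\dots,z_{q-1};r)$ with $q\in[Q]$ and $r\in[\tau]$. For $z\in\mathcal Z$ and any string $w$, define
\[
f_{\theta,\sigma}(x\circ0^z)=\mathbf 1\{f_{\theta,\sigma}\text{ accepts }(z_1,\dots,z_{q-1},z)\},\qquad
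f_{\theta,\sigma}(x\circ0^z1\circ w)=z[r],
\]
where $z[r]$ is the $r$-th bit of $z$. The generator thus searches for the first acceptable answer, and then repeats the requested bit of it. Let $\Fc$ be the class of all these generators.

Along a path, at most $L2^{-2^{a-1}}$ variants of a topic are settled at depth $a\ge2$. Since $30\big(4+\sum_{a\ge2}4^a2^{-2^{a-1}}\big)<400$,
\begin{equation}\label{eq:size}
\log|\Fc|\le K(\log L+\tau+400\lambda L)\le Q\Big(\frac\tau L+401\lambda\Big)\le\frac{Q\tau}{4\rho}=O(d\log^2T).
\end{equation}

\subsection{Bounding the VC Dimension}

A \emph{constraint} is a triple $(q,z,z')$ with $z\ne z'$ in $\mathcal Z$. It \emph{holds at} a node $u$ if $u$ settles $q$ and $\phi_{u,q}(z)=\phi_{u,q}(z')$. A profile $\theta$ \emph{satisfies} it if $\pi_{\theta,q}(z)=\pi_{\theta,q}(z')$. This happens exactly when the constraint holds at some node on the path to $\theta$. A \emph{list} is a set of at most $d$ constraints, in which constraints with the same $q$ have the same $z'$. A node of depth $a\ge1$ is \emph{heavy} for a list if more than $2^{-a}d/10$ of the list's constraints hold at it. Let
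\[
\kappa=\big\lfloor(\log Q+2\tau)/\lambda\big\rfloor+1=O(\rho+\log d).
\]

\begin{lemma}\label{lem:hash}
The functions $\phi_{u,q}$ can be chosen so that every list has fewer than $\kappa$ heavy nodes.
\end{lemma}

\begin{proof}
Choose them independently and uniformly at random, and fix a list. Let $u$ have depth $a$. The constraints whose items $u$ settles hold at $u$ independently, each with probability $2^{-\lambda_a}$. Indeed, those with the same item compare distinct points $z$ with one common point $z'$. So $u$ is heavy with probability at most
\[
2^d\cdot2^{-\lambda_a2^{-a}d/10}=2^{d-3\cdot2^aK}.
\]
There are $2^{2^aK}$ nodes of depth $a$, and $d\le K$. The expected number of heavy nodes is therefore at most $\sum_{a\ge1}2^{K-2^{a+1}K}\le2^{-K}$. Different nodes are heavy independently, so at least $\kappa$ are heavy with probability at most $2^{-K\kappa}$. There are at most $(Q4^\tau)^d<2^{K\kappa}$ lists, and a union bound finishes the proof.
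\end{proof}

\begin{lemma}\label{lem:vcbits}
With this choice, $\vc(\Fc)\le d$.
\end{lemma}

\begin{proof}
Suppose $d+1$ contexts are shattered. Generators disagree only on contexts that test the acceptance of a sequence. Let $z^0,\dots,z^d$ be the tested sequences, with $z^0$ a longest one. For $i\in[d]$, let
\[
C_i=\{(q,z^i_q,z^0_q):\ q\le|z^i|,\ z^i_q\ne z^0_q\}.
\]
A generator $f_{\theta,\sigma}$ that accepts $z^0$ accepts $z^i$ if and only if $\theta$ satisfies all of $C_i$. Call the set of these $i$ the \emph{pattern} of $\theta$. By shattering, all $2^d$ patterns occur.

We count the patterns of the profiles below a node $u$. Call a constraint \emph{open} if its item is settled neither by $u$ nor by an ancestor of $u$. Any other constraint is satisfied by all profiles below $u$ or by none. Form the bipartite graph that joins each $i\in[d]$ to the open constraints in $C_i$, and take a maximal matching. The matched constraints form a list $\mathcal L$.

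The pattern of a profile below $u$ is determined by two sets: the set $Y\subseteq\mathcal L$ of constraints that it satisfies, and the set of those members of $Y$ whose partner is in the pattern. Indeed, a matched index whose partner is outside $Y$ is not in the pattern. For an unmatched index, all its open constraints lie in $\mathcal L$ by maximality, so $Y$ decides its membership. Profiles with $|Y|\le d/10$ therefore contribute at most
\[
\sum_{j\le d/10}\binom dj2^j\le2^{0.47d+0.1d}\le2^{0.6d}
\]
patterns.

If instead $|Y|>d/10$, then some node on the profile's path is heavy for $\mathcal L$, because $\sum_{a\ge1}2^{-a}\le1$. That node is strictly below $u$, since the constraints in $\mathcal L$ are open. By Lemma~\ref{lem:hash}, there are fewer than $\kappa$ such nodes.

Let $\Phi_a$ be the largest number of patterns below a node of depth at least $a$. We have shown that $\Phi_a\le2^{0.6d}+\kappa\Phi_{a+1}$, and $\Phi_J=1$. Hence $2^d=\Phi_0\le2^{0.6d}(\kappa+1)^J$. On the other hand, $\rho\le2^{cd/\log d}$ gives $J\le2\log d$ and
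\[
J\log(\kappa+1)\le2cd+O(\log d\,\log\log d)<0.4d,
\]
a contradiction.
\end{proof}

\subsection{Bagging with Few Voters}

The matching upper bound is a short extension of the analysis in \cite{alm}. Fix a deterministic rule that maps each realizable sample to a member of $\Fc$ reproducing it. Given $S$, choose $m$ uniformly from $\{\lceil n/4\rceil,\dots,n-1\}$, draw $m$ examples with replacement from the first $m$ examples of $S$, and apply the rule. Let $\mu_S$ be the law of the result. By \cite[Lemma~4]{alm}, for every class, rule, length, realizable $P$, and $n\ge4$, with probability at least $1-\delta$,
\begin{equation}\label{eq:alm}
\E_{(x,y)\sim P}\Big[\max_t\Pr_{f\sim\mu_S}[f\text{ errs at step }t]^2\Big]=O\Big(\frac{\vc(\Fc)+\log(2/\delta)}n\Big).
\end{equation}

\begin{proposition}\label{prop:upper}
For every $N\ge3$, every class with $\vc(\Fc)\le d$ can be $(\eps,\delta)$-learned by token-level majority votes of $N$ members of $\Fc$, from $O\big((d+d\log T/N+\log(1/\delta))/\eps\big)$ demonstrations.
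\end{proposition}

\begin{proof}
Let $\Delta=T$ if $N<8$, and $\Delta=\lceil16T^{4/N}\rceil$ otherwise. Define
\[
\gamma(x,y)=\max_{W\subseteq[T],\,|W|\le\Delta}\ \Pr_{f\sim\mu_S}[f\text{ errs at some step in }W].
\]
We apply \eqref{eq:alm} to a derived class. Its prompts encode pairs $(x,y)$, and its steps enumerate the sets $W$. The generator derived from $f$ outputs $1$ at step $W$ exactly when $f$ errs at some step of $(x,y)$ in $W$. This class has VC dimension $O(d\log(2\Delta))$. The target chains are all zero, and our rule induces a consistent rule for them. Thus, with probability at least $1-\delta/3$,
\[
\E_P[\gamma^2]=O\big((d+d\log T/N+\log(1/\delta))/n\big).
\]

Draw $N$ voters independently from $\mu_S$, and fix $(x,y)$. We claim that their vote errs with probability at most $33\gamma^2$. For $N<8$, two voters must each err somewhere, which has probability at most $21\gamma^2$.

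For $N\ge8$, build $W$ greedily in $\Delta$ moves, each adding the step that most increases the probability of an error in $W$. The gains are nonincreasing and sum to at most $\gamma$. So for every step $t$, a voter errs at $t$ but nowhere in $W$ with probability at most $\gamma/\Delta$. If the vote errs, one of two events occurs. The first is that at least $N/4$ voters err in $W$. By Markov's inequality applied to pairs of voters, its probability is at most $32\gamma^2$. The second is that at least $N/4$ voters err at a common step and nowhere in $W$. Its probability is at most $T2^N(\gamma/\Delta)^{N/4}\le\gamma^2$. This proves the claim.

Given $S$, the vote thus has risk at most $66\,\E_P[\gamma^2]$ with probability at least $1/2$. Draw $\lceil\log(3/\delta)\rceil$ independent votes, and return the best on $n$ fresh demonstrations. By Bernstein's inequality, with probability at least $1-\delta/3$ its risk is at most three times the smallest of their risks, plus $O(\log(1/\delta)/n)$. A union bound completes the proof.
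\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Take the class above, whose size and dimension are bounded by \eqref{eq:size} and Lemma~\ref{lem:vcbits}. Draw a table $A\in\mathcal Z^Q$ and a profile $\theta$, independently and uniformly. For an item $q=(h,v)$, let $P_{h,v}$ draw $r\in[\tau]$ uniformly and output
\[
x=(A_1,\dots,A_{q-1};r),\qquad y=0^{A_q}\,1\,(A_q[r])^{T-A_q-1}.
\]
Since $A_q+1\le2^\tau<T$, the final answer is $A_q[r]$. Let $P=P_\theta$, and let $f_\star=f_{\theta,\sigma}$ with $\sigma_q=\pi_{\theta,q}(A_q)$ for all $q$. On an owned item, the quoted answers pass their checks and $A_q$ is the only accepted candidate. So $f_\star$ realizes $P$.

As $K\ge d\tau/(8000\rho)$, the assumption on $n$ gives $n\le K/(10^4\eps)$. Let $e_{q,r}$ be the probability that $\widehat g(A_1,\dots,A_{q-1};r)\ne A_q[r]$. Applying Lemma~\ref{lem:unseen} for each value of $A$ shows that the average of the $e_{q,r}$ is at most $0.03$. By the chain rule, Fano's inequality, and concavity of the binary entropy $\mathsf h$,
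\[
H(A\mid\widehat g)\le\sum_{q,r}H\big(A_q[r]\mid\widehat g,A_1,\dots,A_{q-1}\big)\le\sum_{q,r}\mathsf h(e_{q,r})\le\mathsf h(0.03)\,Q\tau\le0.2\,Q\tau.
\]
By \eqref{eq:size}, it follows that $I(\widehat g;A)\ge0.8\,Q\tau\ge3.2\rho\log|\Fc|$. Given $S$, the output is independent of $(A,f_\star)$. Therefore
\[
I(\widehat g;S\mid f_\star)\ge I(\widehat g;A\mid f_\star)\ge I(\widehat g;A)-\log|\Fc|\ge2\rho\log|\Fc|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
There are at most $|\Fc|^N$ votes of $N$ generators, so Proposition~\ref{prop:upper} with $N=\lfloor\rho\rfloor$ gives the upper bound. The classical lower bound supplies the terms $d$ and $\log(1/\delta)$. It also supplies the middle term when $\rho>c\log T$. For smaller $\rho$, an output in $\Hc$ satisfies $I(\widehat g;S\mid f_\star)\le\log|\Hc|\le\rho\log|\Fc|$. Theorem~\ref{thm:mem} then forces $n>cd\log T/(\rho\eps)$.
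\end{proof}

\section{From Bits to Capacity}

This section proves Theorem~\ref{thm:vc}. The notation of the previous construction is no longer in force. Fix integers $k,H\ge1$ and $s\ge2$, and set
\[
L=4s,\qquad M=L^H,\qquad w=s(2M)^{2^{s-1}},\qquad\Lambda=4M^s,\qquad\beta=\lceil M\log(2Mw)\rceil.
\]
Since $M\ge8$, we have $\log(2Mw)\le2^sM$ and $\Lambda(1+\beta)\le2^{s+3}M^{s+2}\le M^{3s}$. Assume that $T\ge M^{3s}$.

We call the elements of $[M]$ \emph{positions} and identify $[M]$ with $[L]^H$. Let $V_{h,v}$ be the set of positions whose $h$-th coordinate is $v$. There are $k$ \emph{blocks}, and the topics are the pairs $(j,h)\in[k]\times[H]$. A profile is thus a vector $\theta\in[M]^k$.

\subsection{The Class}

\paragraph{Keys and Questions.}
A \emph{key} is a set $B$ of $M$ positive integers $B(1)<\dots<B(M)$. A \emph{question} is a pair $(R,W)$, where $R$ is a set of at most $s$ positions and $W$ is a set of $2Mw$ positive integers. If $B\subseteq W$, the \emph{rank} $r(i)$ is the place of $B(i)$ in the increasing order of $W$.

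The set $R$ cuts $[M]$ into at most $2s+1$ \emph{segments}: the singletons of $R$, and the maximal intervals of $[M]\setminus R$. Split the ranks $[2Mw]$ into $2M$ consecutive \emph{bins} of size $w$. Going through the segments in order, give a segment with $m$ positions the next $2m$ bins. The first $m$ are the \emph{low} bins of its positions, in order, and the last $m$ are their \emph{high} bins. For each segment, take the smallest interval containing the elements of $W$ whose ranks lie in its high bins. Let $U(R,W)$ be the union of these intervals. Its indicator changes value at most $4s+2\le5s$ times along the integers.

The question is \emph{valid for $B$ with answer $0$} if $B\subseteq W$ and every $r(i)$ lies in the low bin of $i$. It is \emph{valid with answer $1$} if $B\subseteq W$, and $r(i)$ lies in the low bin of $i$ for $i\in R$ and in the high bin of $i$ for $i\notin R$. In both cases, the answer equals $\mathbf 1\{B(i)\in U(R,W)\}$ for every $i\notin R$.

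\paragraph{Generators.}
A \emph{table} $A$ consists of keys $A_{j,t}$ for $j\in[k]$ and $t\in[\Lambda]$. A prompt consists of a block $j$ and questions $(R_t,W_t)_{t\in[\Lambda]}$. Its continuation is read as $\Lambda$ \emph{rounds}. Round $t$ consists of an answer bit and a $\beta$-bit number. This number \emph{names} a key, by numbering the $M$-subsets of $W_t$ from $0$ in lexicographic order. Numbers out of range name nothing.

For a table $A$ and a profile $\theta$, define $f_{A,\theta}$ as follows. A context whose next token belongs to round $t$ is \emph{active} if every round $t'<t$ names $A_{j,t'}$. On inactive contexts the output is $0$. On active contexts:
\begin{itemize}
\item the answer bit is $\mathbf 1\{A_{j,t}(\theta_j)\in U(R_t,W_t)\}$;
\item after digits $u$ of the number, the next digit is $1$ exactly when $u10\cdots0$ names a key that is lexicographically at most $A_{j,t}$.
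\end{itemize}
If $A_{j,t}\subseteq W_t$, the second rule is a binary search that names $A_{j,t}$. Let $\Fc$ be the class of all $f_{A,\theta}$.

An example is \emph{valid for $(A,j,h,v)$} if its prompt has block $j$, each question $(R_t,W_t)$ is valid for $A_{j,t}$, and each $R_t$ is disjoint from $V_{h,v}$. Its chain must give the answer and name $A_{j,t}$ in each round $t$, and then continue with zeros. If $\theta_j\in V_{h,v}$, then $f_{A,\theta}$ reproduces all these examples.

\begin{lemma}\label{lem:vcteacher}
There is a universal constant $C_0$ such that $\vc(\Fc)\le C_0k\log s$.
\end{lemma}

\begin{proof}
We count the patterns on $m_j$ contexts of block $j$. First specify an active context of the latest round $t$, or that none is active. There are $m_j+1$ choices. The choice determines $A_{j,1},\dots,A_{j,t-1}$, and hence which contexts are active.

Among the active contexts of earlier rounds, the digits are now determined. Each answer bit changes at most $5s$ times as $\theta_j$ runs through $[M]$, because keys are increasing. This gives at most $5sm_j+1$ patterns. In round $t$, the answer bits depend on the single integer $A_{j,t}(\theta_j)$, which again gives at most $5sm_j+1$ patterns. The digits of round $t$ are thresholds in one linear order on keys, giving at most $m_j+1$ patterns.

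There are thus at most $(5sm_j+1)^4$ patterns in block $j$. If $m=\sum_jm_j$ contexts are shattered, the AM--GM inequality gives $2^m\le(5sm/k+1)^{4k}$, and so $m=O(k\log s)$.
\end{proof}

\subsection{No Small Student Serves All Variants}

\begin{lemma}\label{lem:ramsey}
Let $\vc(\Hc)\le ks/2$. There are a table $A$ and distributions $P_{j,h,v}$, each supported on examples valid for $(A,j,h,v)$, such that every $g\in\Hc$ has CoT risk greater than $0.03$ on average over $(j,h,v)$.
\end{lemma}

\begin{proof}
Suppose not. We work with integers in $[Z]$, where $Z$ is chosen in Step 2.

\medskip\noindent\emph{Step 1: A bounded number of students for each table.}
We use the minimax and sparsification argument of Moran and Yehudayoff~\cite{my}. Fix a table $A$ in $[Z]$. Consider the game in which one player picks, for every $(j,h,v)$, a valid example with integers in $[Z]$. The other picks $g\in\Hc$ and pays the fraction of these examples on which $g$ errs. This is in effect a finite game. By our assumption and the minimax theorem, some finitely supported distribution on $\Hc$ pays at most $0.03$ against every choice of examples.

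The set of $g\in\Hc$ that err on a given example is a union of $T$ sets, each of which belongs to the dual class or is the complement of one that does. These unions have VC dimension bounded in terms of $k,s,T$. By uniform convergence \cite{vc}, there are therefore $g_{A,1},\dots,g_{A,m_0}\in\Hc$, with $m_0$ independent of $A$ and $Z$, such that
\begin{equation}\label{eq:game}
\text{their average payment is at most $0.04$ against every choice of valid examples.}
\end{equation}
If some $(j,h,v)$ has no valid example in $[Z]$, choose the $g_{A,p}$ arbitrarily.

\medskip\noindent\emph{Step 2: Only the order matters.}
Consider a table $A$, a prompt $x$, and a continuation $y$ with $|y|<T$. Their \emph{type} records $y$, the block, the sets $R_t$, and the relative order, with ties, of all the integers in $A$ and in $W_1,\dots,W_\Lambda$. The number of types does not depend on $Z$. A type with $e$ distinct integers, together with an $e$-subset of $[Z]$, determines $(A,x,y)$. Color each $e$-subset by the values $g_{A,p}(x\circ y)$, over all such types and all $p\in[m_0]$. Apply Ramsey's theorem once for each possible $e$. If $Z$ is large, we obtain a set $X\subseteq[Z]$ of any prescribed size, within which $g_{A,p}(x\circ y)$ depends only on $p$ and the type.

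Split $X$ into consecutive windows $X_{j,t}$. In each window choose
\[
A_{j,t}(1)<A'_{j,t}(1)<A_{j,t}(2)<\dots<A_{j,t}(M)<A'_{j,t}(M),
\]
leaving $2Mw$ elements of the window in every gap and at both ends. Any increasing assignment of ranks to some of these points can then be realized by a set $W_t\subseteq X_{j,t}$. From now on, $A$ is this table.

We consider only tables $B$ with all $B_{j,t}\subseteq X_{j,t}$, and only prompts of a block $j$ with $B_{j,t}\subseteq W_t\subseteq X_{j,t}$ for all $t$. Call $(R_t,r_t)$ the \emph{data} of round $t$, where $r_t$ lists the ranks of $B_{j,t}$ in $W_t$. Suppose that the rounds other than $t$ are valid. The data determine the correct chain for the first $t-1$ rounds, and that chain does not depend on $r_t$. They also determine the type of the resulting context. So the answer bit that $g_{B,p}$ predicts there is a function $G_{p,j,t}$ of the data alone.

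\medskip\noindent\emph{Step 3: Few positions are influential.}
Fix $p$. For a set $R$ and $0\le i\le M$, let $\nu_{R,i}$ draw the ranks $r(l)$ independently and uniformly, from the low bin of $l$ if $l\le i$ or $l\in R$, and from the high bin of $l$ otherwise. The resulting vector is always increasing. Note that $\nu_{R,M}$ gives valid questions with answer $0$, and $\nu_{R,0}$ gives valid questions with answer $1$. Also, $\nu_{R,i}=\nu_{R,i-1}$ for $i\in R$.

Let $I_{j,t}$ be the set of positions $i$ such that, for some $R_t$ and some valid data in the other rounds,
\begin{equation}\label{eq:infl}
\big|\E_{r_t\sim\nu_{R_t,i}}G_{p,j,t}-\E_{r_t\sim\nu_{R_t,i-1}}G_{p,j,t}\big|>\frac1{2M}.
\end{equation}
Call block $j$ \emph{rich} if $|I_{j,t}|\ge s$ for some $t$. We claim that at most $k/2$ blocks are rich.

For a rich block, fix such a $t$ and an $s$-subset $I\subseteq I_{j,t}$. Take $i\in I$, with data witnessing \eqref{eq:infl}. Couple the two distributions so that they differ only at position $i$, which has a low rank $r(i)$ and a high rank $r'(i)$. For some bit $b_i$, with probability greater than $1/(2M)$, the function $G_{p,j,t}$ equals $b_i$ at the low rank and $1-b_i$ at the high rank. By averaging, we can fix $r(i)$, $r'(i)$, and the ranks outside $I$, so that this event $E$ has density greater than $1/(2M)$ in the product of the $s-1$ remaining bins.

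We find a box in $E$, as in Erd\H os~\cite{erdos}. Draw two independent points of this product. By $s-1$ applications of the Cauchy--Schwarz inequality, all $2^{s-1}$ coordinatewise mixtures of them lie in $E$ with probability at least $(2M)^{-2^{s-1}}=s/w$. The points share a coordinate with probability at most $(s-1)/w$. So there are ranks $r(l)<r'(l)$, for $l\in I\setminus\{i\}$, all of whose mixtures lie in $E$.

By the arrangement of the bins, both ranks of each $l\in I$ lie after the ranks of all smaller positions and before those of all larger ones. We can therefore choose $W_t\subseteq X_{j,t}$ in which $A_{j,t}(l)$ has rank $r(l)$ for every $l$, and $A'_{j,t}(l)$ has rank $r'(l)$ for every $l\in I$. Realize the witnessing data in the other rounds. Let $\xi_{j,i}$ be this prompt, followed by the correct first $t-1$ rounds.

Do this in every rich block. Given bits $\omega_{j,i}$, form $A^\omega$ from $A$ by replacing $A_{j,t}(i)$ with $A'_{j,t}(i)$ whenever $\omega_{j,i}=1$. By Step 2,
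\[
g_{A^\omega,p}(\xi_{j,i})=b_i\oplus\omega_{j,i},
\]
where $b_i$ is the bit found for block $j$. So $\Hc$ shatters a set with $s$ contexts for each rich block. The claim follows from $\vc(\Hc)\le ks/2$.

\medskip\noindent\emph{Step 4: A long chain finds a blind spot.}
For each $(j,h,v)$, draw a random example valid for $A$, independently in each round. Let $R_t$ be the set of values of $s$ uniform draws from $[M]\setminus V_{h,v}$. Draw a uniform answer, and draw $r_t$ from $\nu_{R_t,M}$ or $\nu_{R_t,0}$ accordingly. This distribution does not depend on $p$.

Fix $p$, a block $j$ that is not rich, and $h$. Each $I_{j,t}$ meets fewer than $s=L/4$ of the disjoint sets $V_{h,v}$. Hence, for at least half of the variants $v$, at least $\Lambda/2$ rounds have $I_{j,t}\cap V_{h,v}=\varnothing$. In each such round, $I_{j,t}\subseteq R_t$ with probability at least $M^{-s}$. Since $\Lambda/2=2M^s$, this inclusion holds in some round with probability at least $1-e^{-2}$.

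Condition on all the sets $R_t$, let $t$ be the first round with $I_{j,t}\subseteq R_t$, and condition on the data of the other rounds. The left side of \eqref{eq:infl} is zero for $i\in R_t$ and at most $1/(2M)$ for all other $i$. Summing over $i$, the means of $G_{p,j,t}$ under the two answers differ by at most $1/2$. So $g_{A,p}$ errs at this answer bit with probability at least $1/4$.

For every $p$, the expected payment of $g_{A,p}$ is therefore at least
\[
\frac12\cdot\frac12\cdot(1-e^{-2})\cdot\frac14>0.05.
\]
This contradicts \eqref{eq:game}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc} and Corollary~\ref{cor:exp}}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Choose $s=\Theta(\rho\log(2\rho))$ with $s\ge4C_0\rho\log s$, and let
\[
k=\Big\lfloor\frac d{C_0\log s}\Big\rfloor,\qquad H=\Big\lfloor\frac{\log T}{3s\log(4s)}\Big\rfloor.
\]
The bound $\rho\le2^{cd}$ ensures that $k\ge1$, and then $ks/2\ge\rho d$. If $H=0$, the middle term of the lower bound is $O(d)$, and the classical lower bound suffices.

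Otherwise $T\ge M^{3s}$, and $\vc(\Fc)\le d$ by Lemma~\ref{lem:vcteacher}. Given $\Hc$ with $\vc(\Hc)\le\rho d$, take the table and distributions of Lemma~\ref{lem:ramsey}. Each mixture $P_\theta$ is realized by $f_{A,\theta}$. No member of $\Hc$ has average risk at most $0.03$, so Lemma~\ref{lem:unseen}, with $kH$ topics, gives
\[
n>\frac{kH}{10^4\eps}=\Omega\Big(\frac{d\log T}{\eps\,s\log^2s}\Big)=\Omega\Big(\frac{d\log T}{\eps\,\rho\log^3(2\rho)}\Big).
\]
The classical lower bound supplies the other two terms. For the upper bound, apply Proposition~\ref{prop:upper} with $N=\Theta(\rho/\log\rho)$, chosen so that the votes have VC dimension at most $\rho d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For each large $T$, take the class just constructed, with dimension $d-1$ and $\rho=2^{cd/2}$. Tag its prompts with $T$, and let $\Fc$ be the union of these classes. No generator outputs $1$ under two different tags, so a shattered set uses only one tag. There the other classes add only the all-zero pattern, which raises the dimension by at most one. Thus $\vc(\Fc)\le d$, and the lower bound above applies for every large $T$.
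\end{proof}

\section{Additional Related Work}\label{sec:related}

\paragraph{Memorization.}
Brown et al.~\cite{brown} gave learning problems that have a small accurate model, but on which a learner with few samples must output a large one. Feldman, Kornowski, and Lyu~\cite{fkl} proved tradeoffs between memorization and sample size for clustering problems. Theorem~\ref{thm:mem} shares this qualitative phenomenon. Those works study particular families of distributions and condition on the whole distribution, whereas we condition on the teacher only. Our result concerns distribution-free learning of VC classes, where the size overhead is constant at $T=1$, and it gives the exact order of the overhead caused by length.

\paragraph{Overparameterization and Improper Learning.}
Bubeck and Sellke~\cite{bs} showed that interpolating noisy data smoothly requires many parameters. In our setting a small model fits the data perfectly, and extra size is needed only to save samples. In adversarially robust learning, Montasser, Hanneke, and Srebro~\cite{mhs} proved that the learner may have to leave the class, and Montasser~\cite{montasser} proved a lower bound on the number of oracle calls. Our lower bounds give the learner full knowledge of $\Fc$ and unlimited computation.

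\paragraph{Disambiguation and Ramsey Theory.}
Lemma~\ref{lem:ramsey} can be read as saying that the partial class defined by the valid examples has no approximate completion of small VC dimension. Completions of partial classes were studied by Alon et al.~\cite{ahhm}. Bourneuf, Kiladjian, and Thomass\'e~\cite{bkt} recently bounded their dimension from below by first making them canonical with a Ramsey theorem and then building a shattered set. Our proof has the same outline. Reduction to order-invariant behavior is a classical device \cite{yao}, also used in private learning \cite{almm}. The additional requirements here are that the student is only approximately correct, that it sees every question in the prompt, and that the chain length must not depend on the Ramsey numbers.

\section*{AI Disclosure}
The results and the text of this paper were produced by an AI model, Claude.

\end{document}
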